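# A Golden-Ratio Guarantee for Relaxed Alternating Minimization of Rate-Distortion-Perception Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed Alternating Minimization (RAM) is an explicit Blahut–Arimoto-type iteration for the rate-distortion-perception function with an $f$-divergence constraint. We ask for which values of the perception multiplier $s_P$ it converges on every finite source, for every finite distortion measure, and from every positive initial point. We treat the version that evaluates the perception term at the current iterate. The answer is governed by one constant $L_f$, equal to $\sup_{x>0}x^2f''(x)$ for smooth $f$. RAM always converges if $s_PL_f\le(1+\sqrt5)/2$, with $O(1/n)$ error for the averaged test channel, and it fails on some binary source if $s_PL_f>2$. The guarantee exceeds the limit $s_PL_f\le1$ given by relative smoothness, and we show that this limit is sharp when mutual information is replaced by a general convex function. The threshold is exactly $2/L_f$ for binary alphabets, and also for the reverse Kullback–Leibler divergence on all finite alphabets. In the latter case we obtain a linear rate, which also covers Augustin's iteration for positive channels at all orders in $(0,2)$. The optimal constant for general $f$ and larger alphabets remains open.

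## I. Introduction

The rate-distortion-perception function (RDPF) of Blau and Michaeli [1] is the least mutual information compatible with two constraints: one on the average distortion, and one on a divergence between the source and reconstruction distributions. Without the second constraint, the Blahut–Arimoto (BA) algorithm [2] computes it, and converges for every source and every value of the multiplier.

Serra, Stavrou and Kountouris [3], [4] extended BA to $f$-divergence constraints. Their exact update is implicit, because the perception term must be evaluated at the next iterate. Their RAM scheme removes the implicit equation by evaluating this term at an auxiliary distribution, most simply the current iterate. One step then costs as much as a BA step. In exchange, the perception multiplier is confined to an interval $[0,s_{P,\max}]$.

This paper asks how large that interval is, if RAM is to be as reliable as BA. We determine it, for every $f$, up to a factor smaller than $1.24$.

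### A. Related Work

The convergence theorem for RAM [3, Theorem 4] is conditional. It assumes that the distance between the auxiliary distribution and the next iterate vanishes at a linear rate, and the recent tutorial [5, Theorem 3] keeps this hypothesis. The analysis in [3, Theorem 8] concerns the Jacobian at the optimum and is therefore local. Chen, Chen, Niu and Wu [6] prove an $O(1/n)$ rate for a different method, which solves the implicit step with an inner loop. See [7] for a survey.

BA-type methods can be read as Bregman proximal algorithms [8]. In this reading RAM is an entropic proximal gradient method, and the relative smoothness theory of [9], [10] covers $s_PL_f\le1$. The theory in [9] allows longer steps when the kernel has a positive symmetry coefficient, but this coefficient is zero for the entropy.

For the reverse Kullback–Leibler (KL) divergence, RAM coincides with Augustin's fixed-point iteration of order $s_P$. Its convergence for orders in $(0,1]$ is classical [11]. The widest range of linear convergence known to us is $(1/2,3/2)$, due to Tsai, Wang, Cheng and Li [12]. Larger orders are handled by a different iteration [13].

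### B. Contributions

All results concern finite alphabets, full-support sources, finite distortions, and the iteration (4) below.

- RAM converges whenever $s_PL_f\le(1+\sqrt5)/2$ (Theorem 1), and can fail whenever $s_PL_f>2$ (Theorem 2). In particular, a universal interval of positive length exists if and only if $L_f<\infty$.
- Convexity alone cannot give this guarantee. With the Jensen–Shannon divergence and a general convex rate term, the same recursion can cycle for every $s_PL_f>1$ (Theorem 3).
- The threshold is exactly $2/L_f$ for binary alphabets (Theorem 4) and for the reverse KL divergence (Theorem 5).
- The $\alpha$-divergences with $\alpha\ne0$, including the direct KL divergence, have $L_f=\infty$. Clipping the exponent restores global convergence in an explicit region of multipliers (Theorem 6).

### C. Notation

Logarithms are natural, and operations on vectors are entrywise. We write $t^\pm=\max(\pm t,0)$ and

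$$V(t)=e^t-1-t,\qquad \varphi=\frac{1+\sqrt5}{2},\qquad \kappa=\frac1\varphi .$$

Thus $\varphi=1+\kappa$ and $\kappa+\kappa^2=1$. The function $V$ is convex and nonnegative, with $V(0)=0$.

## II. Preliminaries

### A. The Lagrangian of the RDPF

An *instance* consists of an alphabet $\mathcal X$ of size $N\ge2$, a source distribution $p$ with smallest entry $p_{\min}>0$, a distortion $d:\mathcal X^2\to[0,\infty)$, and a multiplier $s_D\ge0$. Set

$$K(x,y)=e^{-s_Dd(x,y)},\qquad \Delta=\max_{x,y,y'}|d(x,y)-d(x,y')|.$$

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Let $\tilde f(t)=tf(1/t)$, extended to $t=0$ by its limit. Then $D_f(p\|q)=\sum_yp(y)\tilde f(q(y)/p(y))$.

For $s_P>0$ and a test channel $Q$ with output marginal $q$, define

$$F(Q)=I(p,Q)+s_D\,\mathbb E[d(X,Y)]+s_PD_f(p\|q).\tag{1}$$

This function is convex and lower semicontinuous, and it attains a finite minimum $F^*$. Each minimizer achieves the RDPF at its own distortion and perception levels.

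### B. The RAM Scheme

Fix a subgradient selection $f'$ and put

$$g(t)=f(1/t)-\frac{f'(1/t)}{t},\qquad G_y(u)=s_P\,g\!\left(\frac{u}{p(y)}\right).\tag{2}$$

The function $g$ is a subgradient of $\tilde f$, so it is nondecreasing. We write $G(h)$ for the vector with entries $G_y(h(y))$.

A *weight vector* is a nonzero vector $b\ge0$. It defines

$$\begin{aligned}Z_b(x)&=\sum_yK(x,y)b(y), & Q_b(y|x)&=\frac{K(x,y)b(y)}{Z_b(x)},\\ C_b(y)&=\sum_x\frac{p(x)K(x,y)}{Z_b(x)}, & W_b(x|y)&=\frac{p(x)K(x,y)}{Z_b(x)C_b(y)}.\end{aligned}\tag{3}$$

The channel $Q_b$ has output marginal $bC_b$ and backward channel $W_b$. The entries of $\log C_b$ differ from one another by at most $s_D\Delta$.

Starting from a positive probability vector $h^{(0)}$, RAM computes

$$b^{(n)}=h^{(n)}e^{-G(h^{(n)})},\qquad Q^{(n+1)}=Q_{b^{(n)}},\qquad h^{(n+1)}=b^{(n)}C_{b^{(n)}}.\tag{4}$$

This is the scheme of [3, Theorem 4] with $v[h]=h$, the choice whose Jacobian is studied there.

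**Definition 1.** RAM *converges* on an instance if, for every positive $h^{(0)}$, the sequence $Q^{(n)}$ tends to a minimizer of $F$. We denote by $s_{\max}(f)$ the supremum of all $\sigma\ge0$ such that RAM converges on every instance for all $s_P\in(0,\sigma)$.

**Definition 2.** The curvature constant of $f$ is

$$L_f=\sup_{0<t<t'}\frac{g(t')-g(t)}{\log t'-\log t}\in(0,\infty].\tag{5}$$

If $f$ is twice differentiable, then $tg'(t)=x^2f''(x)$ at $x=1/t$, so $L_f=\sup_xx^2f''(x)$. If $L_f<\infty$, then $g$ is continuous and $f$ is differentiable.

### C. Optimality Conditions

Part (a) of the next lemma is a form of [3, Lemmas 1 and 2]. We give a proof because we need it for optima with zero entries as well.

**Lemma 1.** *Let $f$ be differentiable.*

*(a) The minimizers of $F$ are exactly the channels $Q_{b^*}$ for which $C^*=C_{b^*}$ and $h^*=b^*C^*$ satisfy*

$$\begin{cases}\log C^*(y)=G_y(h^*(y)) & \text{if } h^*(y)>0,\\ \log C^*(y)\le G_y(0+) & \text{if } h^*(y)=0.\end{cases}\tag{6}$$

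*A minimizer is determined by its output marginal.*

*(b) If the sequence $h^{(n)}$ in (4) has a limit, then $Q^{(n)}$ tends to a minimizer of $F$.*

*Proof:* See Appendix A.

## III. Main Results

### A. Convergence up to the Golden Ratio

The proof combines two inequalities. The first describes the response of the output marginal to a change of weights.

**Lemma 2.** *Let $b,b^*$ be any weight vectors, with marginals $q=bC_b$ and $h^*=b^*C_{b^*}$. Put $m=\log(C_{b^*}/C_b)$. Then*

$$J:=\sum_y\big(q(y)-h^*(y)\big)\big(e^{m(y)}-1\big)\ge0,\tag{7}$$

$$\sum_yq(y)\,D_{KL}\big(W_b(\cdot|y)\,\|\,W_{b^*}(\cdot|y)\big)\le J+\sum_yh^*(y)V(m(y)).\tag{8}$$

*Proof:* See Appendix B.

Convexity of the rate term gives (7) with $m$ in place of $e^m-1$. The exponential form uses the structure of mutual information, and it is what permits longer steps.

The second inequality concerns a single reconstruction symbol.

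**Lemma 3.** *Let $\gamma:\mathbb R\to\mathbb R$ be nondecreasing and $\varphi$-Lipschitz, with $\gamma(0)=0$. Define*

$$z(a)=\kappa^2\gamma(a)^-,\qquad r(a)=\frac{(e^a-1)\gamma(a)}{1+\gamma(a)^+}\ge0.$$

*For $a,a'\in\mathbb R$, put $\delta=a-\gamma(a)$ and $m=\delta-a'$. Then*

$$V(\delta)+V(z(a'))+\tfrac1{14}r(a)\le V(a)+V(z(a))+\kappa V(m).\tag{9}$$

*Proof:* See Appendix C.

Given a solution of (6), we define the Lyapunov function

$$\mathcal E(h)=D_{KL}(h^*\|h)+\sum_yh^*(y)\,V\!\Big(\kappa^2\big[\log C^*(y)-G_y(h(y))\big]^+\Big).\tag{10}$$

The first term is the usual potential for BA. The second is positive only on symbols whose mass is below its optimal value. It accounts in advance for the overshoot that the perception factor may cause on those symbols.

**Theorem 1 (Global convergence).** *If $s_PL_f\le\varphi$, then RAM converges on every instance. For every solution of (6), the sequence $\mathcal E(h^{(n)})$ is nonincreasing, and*

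$$\sum_{n\ge1}\big(F(Q^{(n)})-F^*\big)\le14(1+\Lambda)\,\mathcal E(h^{(0)}),\qquad \Lambda=s_D\Delta+\varphi\log\frac1{p_{\min}}.\tag{11}$$

*Consequently, the channel $\frac1n\sum_{k=1}^nQ^{(k)}$ has error at most $14(1+\Lambda)\mathcal E(h^{(0)})/n$. For uniform $h^{(0)}$, one has $\mathcal E(h^{(0)})\le2N^\kappa$.*

*Proof:* See Appendix D.

The theorem does not require the optimum to be unique or to have full support, and it places no rank condition on $K$.

### B. Failure Beyond Two

**Theorem 2 (Converse).**

*(a) If $s_PL_f>2$, there are a binary instance and a positive initial point for which $F(Q^{(n)})$ does not tend to $F^*$.*

*(b) Suppose that $f$ is differentiable and $\liminf_{t\downarrow0}s_Pg(t)/\log t>2$. Then on every instance, $\liminf_nF(Q^{(n)})>F^*$ whenever the smallest entry of $h^{(0)}$ is sufficiently small.*

*Proof:* See Appendix E.

**Corollary 1.** *For every $f$, with the convention $1/\infty=0$,*

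$$\frac{\varphi}{L_f}\le s_{\max}(f)\le\frac2{L_f}.$$

**Remark 1 (Period two).** If $s_PL_f<2$, RAM has no orbit of least period two. Indeed, suppose that $h\ne h'$ alternate, with weights $b$ and $b'$. Then

$$\log(C_b/C_{b'})=2\log(h'/h)-\big(G(h')-G(h)\big),$$

which has entrywise the same sign as $h'-h$. Hence $\sum_y(h'-h)(C_{b'}/C_b-1)<0$, contradicting (7).

### C. The Limit of Relative Smoothness

Let $R(q)$ be the minimum of $I(p,Q)+s_D\mathbb E[d(X,Y)]$ over channels with output marginal $q$. This function is convex, and (4) is equivalent to

$$h^{(n+1)}=\arg\min_q\Big\{R(q)+\langle G(h^{(n)}),q\rangle+D_{KL}(q\|h^{(n)})\Big\}.\tag{12}$$

The results of [9], [10] treat (12) for general convex $R$ in the range $s_PL_f\le1$. At that level of generality the range cannot be enlarged.

**Theorem 3.** *Let $D_f$ be the Jensen–Shannon divergence, normalized so that $g(t)=\log\frac{2t}{1+t}$ and $L_f=1$. For every $s_P>1$, there are a finite alphabet, a positive $p$, and a convex piecewise linear function $R$ for which (12) has a nonconstant periodic orbit.*

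*Proof:* See Appendix F.

By Theorem 1, when $1<s_P\le\varphi$ no such orbit can come from a source coding problem.

## IV. Exact Thresholds and Unbounded Curvature

### A. Binary Alphabets

**Theorem 4.** *If $s_PL_f<2$, then RAM converges on every binary instance. Hence, over binary instances, the threshold is exactly $2/L_f$ for every $f$.*

*Proof:* See Appendix G.

### B. The Reverse KL Divergence

**Theorem 5.** *Let $D_f(p\|q)=D_{KL}(q\|p)$. Then RAM converges on every instance if and only if $s_P<2$. In that case the optimal marginal $h^*$ is unique, and for $n\ge1$,*

$$D_{KL}(h^*\|h^{(n)})\le|1-s_P|^n\max_y\log\frac{h^*(y)}{h^{(0)}(y)}.\tag{13}$$

*If $s_P>2$, then every instance has initial points from which RAM fails.*

*Proof:* See Appendix H.

**Remark 2 (Augustin's iteration).** Define a channel by $U(y|x)\propto p(y)K(x,y)^{1/s_P}$. For the reverse KL divergence, (4) reads

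$$h^{(n+1)}(y)=\sum_xp(x)\frac{U(y|x)^{s_P}h^{(n)}(y)^{1-s_P}}{\sum_{y'}U(y'|x)^{s_P}h^{(n)}(y')^{1-s_P}}.$$

This is Augustin's iteration of order $s_P$. The proof of (13) uses only a positive fixed point, and does not need equal input and output alphabets. It therefore gives linear convergence at every order in $(0,2)$, for every finite channel with positive entries.

### C. Clipping for $\alpha$-Divergences

For the $\alpha$-divergence with $\alpha\neq0$, normalized as in [3], we have $g(t)=(1-t^{-\alpha})/\alpha$ and $L_f=\infty$. Fix $\omega>0$. By *clipped RAM* we mean (4) with each entry of $G(h^{(n)})$ projected onto $[-\omega,\omega]$.

**Theorem 6.** *Let $\alpha\ne0$.*

*(a) If $s_P+|\alpha|\omega\le\varphi$, then on every instance with $s_D\Delta\le\omega$, clipped RAM converges from every positive initial point to the minimizer of the original function $F$.*

*(b) If $s_P+|\alpha|\omega>2$, there is a binary instance with $s_D\Delta\le\omega$ whose optimal marginal is a repelling fixed point, with or without clipping.*

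*Proof:* See Appendix I.

## V. Examples

The table applies the results to the divergences considered in [3]. Here $f_k(x)=\frac2\pi(x-1)\arctan(k(x-1))$ is the smoothing of total variation proposed there.

| Divergence | $x^2f''(x)$ | $L_f$ | $s_{\max}(f)$ |
|---|---|---|---|
| Reverse KL | $1$ | $1$ | $2$ |
| Jensen–Shannon | $x/(1+x)$ | $1$ | in $[\varphi,2]$ |
| $D_{f_k}$ | $\dfrac{4kx^2}{\pi(1+k^2(x-1)^2)^2}$ | $\dfrac k\pi\big(1+\sqrt{1+k^{-2}}\big)^2$ | in $[\varphi/L_f,\,2/L_f]$ |
| $\alpha$-divergence, $\alpha\ne0$ | $x^\alpha$ | $\infty$ | $0$ |
| Total variation | $f'$ jumps at $1$ | $\infty$ | $0$ |

For $\alpha>0$, which includes the direct KL, $\chi^2$ and squared Hellinger divergences up to scaling, Theorem 2(b) applies at every $s_P>0$. Unclipped RAM then fails from an open set of initial points on every instance. This is compatible with the local and conditional results of [3].

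## VI. Conclusion and Future Directions

The constant $L_f$ determines the universal multiplier range of RAM up to the factor $2/\varphi$. It determines the range exactly for binary alphabets and for the reverse KL divergence. The part of the range beyond relative smoothness comes from inequality (7).

We have not determined whether RAM always converges when $\varphi<s_PL_f<2$ and $N\ge3$. This is open even for the Jensen–Shannon divergence. By Remark 1, a periodic counterexample would have period at least three.

## Appendix A: Proof of Lemma 1

(a) Let $Q$ have marginal $q$ and backward channel $W$, and let $b$ be any weight vector. Substituting the definition of $W_b$ in (1) gives

$$F(Q)=\sum_yq(y)D_{KL}\big(W(\cdot|y)\|W_b(\cdot|y)\big)+\sum_y\Psi_y(q(y))-\sum_xp(x)\log Z_b(x),\tag{14}$$

where $\Psi_y(u)=s_Pp(y)\tilde f(u/p(y))-u\log C_b(y)$. Each $\Psi_y$ is convex, with derivative $G_y(u)-\log C_b(y)$.

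Suppose that $b=b^*$ satisfies (6). Then $h^*(y)$ minimizes $\Psi_y$, and the first sum vanishes at $Q_{b^*}$. So $Q_{b^*}$ is optimal. Every other minimizer must also have backward channel $W_{b^*}$, and is therefore determined by its marginal.

Conversely, let $\pi^*$ be the joint distribution of a minimizer, with output marginal $h^*$ of support $S$. Among couplings of $p$ and $h^*$, it minimizes $\sum\pi\log(\pi/K)$. Since $u\log u$ has slope $-\infty$ at zero, $\pi^*$ is positive on $\mathcal X\times S$. The Lagrange conditions then show that its channel is $Q_b$, for some $b$ with support $S$.

Take $y'\in S$ and $y\ne y'$. Move the vector $\varepsilon W_b(\cdot|y)$ from column $y'$ of $\pi^*$ to column $y$. For small $\varepsilon>0$ this is feasible, and the first sum in (14) is $O(\varepsilon^2)$. Optimality gives

$$\Psi_y'(h^*(y)+)\ge\Psi_{y'}'(h^*(y')).$$

Hence these derivatives have a common value on $S$, and are at least that value outside $S$. Rescaling $b$ shifts $\log C_b$ by a constant, so we may make the common value zero. This is (6).

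(b) Let $h^{(n)}\to h$ and write $C_n=C_{b^{(n)}}$. We have $h^{(n+1)}/h^{(n)}=C_ne^{-G(h^{(n)})}$. On the support of $h$, it follows that $\log C_n(y)\to G_y(h(y))$. The entries of $\log C_n$ differ by at most $s_D\Delta$, so all of them are bounded.

If $h(y)=0$, then $G_y(0+)>-\infty$, since otherwise $h^{(n+1)}(y)/h^{(n)}(y)\to\infty$. Therefore $b^{(n)}$ converges to a weight vector $b$, and $h=bC_b$. Where $h(y)=0$, the limiting ratio $C_b(y)e^{-G_y(0+)}$ cannot exceed one. Thus $b$ satisfies (6), and $Q^{(n)}\to Q_b$. ∎

## Appendix B: Proof of Lemma 2

Write $C=C_b$, $C^*=C_{b^*}$, $W^*=W_{b^*}$ and $w=Z_b/Z_{b^*}$. From (3),

$$e^{-m(y)}=\sum_x\frac{W^*(x|y)}{w(x)},\qquad \sum_yh^*(y)W^*(x|y)=p(x).\tag{15}$$

Jensen's inequality gives $e^{m(y)}\le\sum_xW^*(x|y)w(x)$. Hence

$$\sum_yh^*e^m\le\sum_xp\,w=\sum_yb\,C^*=\sum_yq\,e^m.$$

Since $q$ and $h^*$ both sum to one, this is (7).

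Because $W_b/W^*=e^m/w$, the left side of (8) equals $\sum_yq\,m-\sum_xp\log w$. The right side equals $\sum_yq(e^m-1)-\sum_yh^*m$. Now $m\le e^m-1$. Also, (15) and concavity of the logarithm give $\sum_yh^*m\le\sum_xp\log w$. These two facts prove (8). ∎

## Appendix C: Proof of Lemma 3

We use two elementary bounds:

$$V(a)-V(a-u)\ge\frac{(e^a-1)u}{2(1+u)}\qquad(0\le u\le a),\tag{16}$$

$$V(a)-V(a+u)\ge\frac{(1-e^a)u}{2}\qquad(0\le u\le-a).\tag{17}$$

The left side of (16) equals $(e^a-1)(1-e^{-u})-V(-u)$. The bound follows from $1-e^{-u}\ge u/(1+u)$ and

$$V(-u)\le\cosh u-1=\tfrac12(e^u-1)(1-e^{-u}).$$

For (17), apply the trapezoid bound to the integral of the nonnegative concave function $1-e^t$ over $[a,a+u]$.

Write $\gamma=\gamma(a)$, $r=r(a)$, $z=z(a)$ and $z'=z(a')$. Since $\kappa^2\varphi=\kappa$, we have

$$z'\le\kappa(a')^-,\qquad \kappa|\gamma|\le|a|.$$

Taking $u=\kappa|\gamma|$ in (16) or (17) gives

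$$V(a)\ge\kappa r/2.\tag{18}$$

We also use that $V$ increases on $[0,\infty)$ and that $V(\kappa m)\le\kappa V(m)$.

*Case 1: $\delta\ge0$.* Either $a'\ge0$ and $z'=0$, or $a'<0$ and $z'\le-\kappa a'\le\kappa m$. In both cases $V(z')\le\kappa V(m)$.

If $a\ge0$, then (16) with $u=\gamma$ gives $V(\delta)+r/2\le V(a)$, and (9) follows. If $a<0$, then

$$\delta=|\gamma|-|a|\le(1-\kappa)|\gamma|=z.$$

So $V(\delta)\le V(z)$, and (9) follows from (18).

*Case 2: $\delta<0$ and $a<0$.* By (17) with $u=|\gamma|$, we have $V(\delta)+r/2\le V(a)$. If $a'\ge a$, then $z'\le z$. If $a'<a$, then $m=|\gamma|+a-a'$, and

$$z'\le\kappa^2\big(|\gamma|+\varphi(a-a')\big)\le\kappa m.$$

Either alternative gives (9).

*Case 3: $\delta<0<a$.* Here $z=0$ and $-\delta\le\kappa a$. Therefore

$$z'\le\kappa(m-\delta)^+\le(\kappa m+\kappa^2a)^+.$$

Because $\kappa+\kappa^2=1$, the last argument is a convex combination of $m$ and $a$. This is the step that determines the constant. It yields

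$$V(z')\le\kappa V(m)+\kappa^2V(a).$$

Moreover, $V(\delta)\le\delta^2/2\le\kappa^2a^2/2\le\kappa^2V(a)$. By (18), the unused part of $V(a)$ satisfies

$$(1-2\kappa^2)V(a)\ge\tfrac12\kappa(1-2\kappa^2)\,r\ge r/14,$$

since $\tfrac12\kappa(1-2\kappa^2)=0.0729\ldots$ ∎

## Appendix D: Proof of Theorem 1

Fix a solution of (6), and let $S$ be the support of $h^*$. Consider one step, from $h=h^{(n)}$ to $h'=h^{(n+1)}$. Put

$$\gamma_y=G_y(h(y))-\log C^*(y),\qquad m=\log(C^*/C_{b^{(n)}}).$$

Then (4) gives

$$h'(y)e^{m(y)}=h(y)e^{-\gamma_y}.\tag{19}$$

*Symbols in $S$.* Let $a=\log(h(y)/h^*(y))$ and $a'=\log(h'(y)/h^*(y))$. The function $\gamma(t)=G_y(h^*(y)e^t)-\log C^*(y)$ satisfies the hypotheses of Lemma 3. By (19), $m(y)=\delta-a'$ with $\delta=a-\gamma(a)$. Direct expansion shows that

$$V(a')+V(m)-V(\delta)=-(e^{a'}-1)(e^m-1).\tag{20}$$

Set $\mathcal E_y(h)=h^*(y)[V(a)+V(z(a))]$. Combining (9) with (20), and suppressing the argument $y$, we obtain

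$$\mathcal E_y(h')-\mathcal E_y(h)\le-(h'-h^*)(e^m-1)-\kappa^2h^*V(m)-\frac{(h-h^*)\gamma_y}{14(1+\gamma_y^+)}.\tag{21}$$

*Symbols outside $S$.* Set $\mathcal E_y(h)=h(y)$. By (6), $\gamma_y\ge0$. By (19),

$$h'-h=-h'(e^m-1)-h(1-e^{-\gamma_y}).$$

Since $1-e^{-\gamma_y}\ge\gamma_y/(1+\gamma_y)$, inequality (21) holds here too.

*Summation.* The terms $\mathcal E_y$ sum to $\mathcal E$. Some $y_0$ has $h^*(y_0)\ge p(y_0)$, so $\log C^*(y_0)\ge s_Pg(1)$. Hence $\log C^*(y)\ge s_Pg(1)-s_D\Delta$ for every $y$. Also $G_y(h(y))\le s_Pg(1)+\varphi\log(1/p_{\min})$. Thus $\gamma_y\le\Lambda$.

Let $B_n=\sum_y(h(y)-h^*(y))\gamma_y$, a sum of nonnegative terms. Let $A_{n+1}$ be the left side of (8) for $b=b^{(n)}$. Summing (21) and applying both parts of Lemma 2 gives

$$\mathcal E(h^{(n)})-\mathcal E(h^{(n+1)})\ge\kappa^2A_{n+1}+\frac{B_n}{14(1+\Lambda)}\ge0.\tag{22}$$

By (14) with $b=b^*$ and convexity of $\Psi_y$, we have $F(Q^{(n)})-F^*\le A_n+B_n$ for $n\ge1$. Summing (22) proves (11). The bound for the averaged channel follows from convexity of $F$.

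For uniform $h^{(0)}$, the first term of (10) is at most $\log N$. Moreover $z(a)\le\kappa a^-\le\kappa\log N$. Hence

$$\mathcal E(h^{(0)})\le\log N+V(\kappa\log N)\le2N^\kappa.$$

*Convergence of the iterates.* By (11) and lower semicontinuity, any cluster point of $Q^{(n)}$ is a minimizer. By Lemma 1(a), we may use that minimizer to define $\mathcal E$. Then $\mathcal E(h^{(n)})$ tends to zero along a subsequence, and by monotonicity along the whole sequence. So $h^{(n)}$ converges, and Lemma 1(b) completes the proof. ∎

## Appendix E: Proof of Theorem 2

(a) Let $\mathcal X=\{1,2\}$ and $p=(\varepsilon,1-\varepsilon)$. Parametrize $h$ by $\theta=\log(h(1)/h(2))$, and define the nondecreasing function

$$H(\theta)=G_1(h(1))-G_2(h(2)).\tag{23}$$

Choose $t<t'$ with $s_P(g(t')-g(t))>2\log(t'/t)$. As $\varepsilon\to0$, the distance in $\theta$ between $h(1)=\varepsilon t$ and $h(1)=\varepsilon t'$ tends to $\log(t'/t)$. We may therefore fix $\varepsilon$ so that $H$ has a secant slope greater than two.

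Take $d(x,y)=d_y$, so that $c=s_D(d_2-d_1)$ can be any real number. RAM becomes

$$\theta_{n+1}=\theta_n-H(\theta_n)+c.\tag{24}$$

All iterates and all minimizers have output independent of the input. On such channels, $F$ is a convex function of $h(1)$ with subgradient $H-c$. There are three cases.

1. *$H$ jumps at some $\bar\theta$.* Choose $c$ strictly inside the jump, with $c\ne H(\bar\theta)$. Then $\bar\theta$ is the unique optimum. However, $|H-c|$ is bounded away from zero, so no orbit converges to $\bar\theta$.

2. *$H$ is continuous and has secant slope exactly two between some $\theta<\theta'$.* Choose $c=(H(\theta)+H(\theta'))/2$. Then (24) exchanges $\theta$ and $\theta'$. Neither is optimal, since the derivative $H-c$ is nonzero at both.

3. *$H$ is continuous and has no such secant.* By connectedness, all secant slopes exceed two. For any $c$, the optimum is the unique solution of $H=c$, and every other orbit moves away from it.

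In each case, some orbit has $F(Q^{(n)})\not\to F^*$.

(b) There is $\eta>0$ such that $s_Pg(t)\le(2+\eta)\log t$ for small $t$. Let $\mu=h(y_0)$ be the smallest entry of $h$, and let $h(y_1)\ge1/N$ be the largest. For small $\mu$, the weights in (4) satisfy

$$b(y_0)\ge p_{\min}^{2+\eta}\mu^{-1-\eta},\qquad b(y_1)\le e^{-s_Pg(1/N)}.$$

The next iterate therefore has

$$h'(y_1)\le e^{s_D\Delta}\,\frac{b(y_1)}{b(y_0)}\le\frac\mu2$$

once $\mu$ is small enough. By induction, all cluster points of $h^{(n)}$ have a zero entry. But $G_y(0+)=-\infty$, so by (6) every optimal marginal is positive. Lower semicontinuity of $F$ gives the claim. ∎

## Appendix F: Proof of Theorem 3

Given positive probability vectors $h_j$, indexed by $j\in\mathbb Z_T$, put

$$\psi_j=\log(h_j/h_{j-1})+G(h_{j-1}).$$

Suppose that

$$\langle\psi_j,h_n-h_j\rangle\ge0\quad\text{for all }j,n.\tag{25}$$

Then $R(q)=\max_j\langle\psi_j,h_j-q\rangle$ has subgradient $-\psi_n$ at $h_n$. This is the optimality condition in (12) for the step from $h_{n-1}$ to $h_n$. It remains to construct a nonconstant sequence satisfying (25).

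Let $\rho=s_P-1>0$, and fix an integer $T>2+1/\rho$. For $B>0$, define on $\mathbb Z_T$

$$u(i)=-B\,\mathbf 1_{i\ne0}-B^2\,\mathbf 1_{i=-1},\qquad v(i)=-B\,\mathbf 1_{i\ne0}-B^2\tau(i),$$

where $\tau(i)=i/(T-2)$ for $0\le i\le T-2$, and $\tau(-1)=0$.

The alphabet consists of symbols $(1,i)$ and $(2,i)$ for $i\in\mathbb Z_T$, and one extra symbol that carries the remaining mass. For small $\varepsilon>0$, set

$$p(1,i)=\frac1{2T},\quad p(2,i)=\varepsilon^2,\quad h_n(1,i)=\varepsilon e^{u(n-i)},\quad h_n(2,i)=\varepsilon e^{v(n-i)}.$$

Each of the three groups has total mass independent of $n$. Adding a constant to $\psi_j$ on a group therefore does not affect (25). Up to such constants, as $\varepsilon\to0$ we have $\psi_j(1,i)\to\xi(j-i)$ and $\psi_j(2,i)\to\zeta(j-i)$, where

$$\xi(i)=u(i)+\rho\,u(i-1),\qquad \zeta(i)=v(i)-v(i-1).$$

Consequently, $\varepsilon^{-1}\langle\psi_j,h_n-h_j\rangle\to\Sigma(j-n)-\Sigma(0)$, with

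$$\Sigma(k)=\sum_i\big[e^{u(i)}\xi(i+k)+e^{v(i)}\zeta(i+k)\big].$$

As $B\to\infty$, only $i=0$ contributes to the limit of $\Sigma(k)/B^2$. That limit is $-\rho$ for $k=0$, it is $0$ for $k=-1$, and it is $-1/(T-2)$ otherwise. Thus $\Sigma(k)>\Sigma(0)$ for all $k\ne0$ when $B$ is large. Fixing such a $B$ and then taking $\varepsilon$ small gives (25). ∎

## Appendix G: Proof of Theorem 4

Use $\theta$ and $H$ from (23), now for an arbitrary binary instance. For $\theta<\theta'$,

$$0\le H(\theta')-H(\theta)\le s_PL_f\Big(\log\frac{h'(1)}{h(1)}+\log\frac{h(2)}{h'(2)}\Big)=s_PL_f(\theta'-\theta).$$

The weights in (4) have log-ratio $\beta=\theta-H(\theta)$. The marginal $q$ of $Q_b$ satisfies

$$0<\frac{dq(1)}{d\beta}=\sum_xp(x)Q_b(1|x)Q_b(2|x)\le q(1)q(2),$$

by concavity of $t(1-t)$. So the log-ratio of $q$ is increasing and 1-Lipschitz in $\beta$. The map $\theta_n\mapsto\theta_{n+1}$ therefore has all its secant slopes in $[-\rho,1]$, where $\rho=(s_PL_f-1)^+<1$.

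If this map has no fixed point, every orbit is monotone. If it has a fixed point $\theta^*$, then $|\theta_n-\theta^*|$ is nonincreasing, and is multiplied by at most $\rho$ whenever $\theta_n-\theta^*$ changes sign. The orbit then either tends to $\theta^*$ or is eventually monotone.

In all cases $h^{(n)}$ converges, and Lemma 1(b) applies. Theorem 2(a) shows that the threshold cannot be larger. ∎

## Appendix H: Proof of Theorem 5

Here $g(t)=\log t$. The optimal marginal $h^*$ is positive by (6), and unique by strict convexity of $\Psi_y$. Put

$$a_n=\log(h^{(n)}/h^*),\qquad \delta_n=\log(b^{(n)}/b^*)=(1-s_P)a_n.$$

Let $m_n$ and $w_n$ be the quantities of Appendix B for $b=b^{(n)}$. Then $a_{n+1}=\delta_n-m_n$.

*The case $s_P\le1$.* By (20), (7) and convexity of $V$,

$$\sum_yh^*V(a_{n+1})\le\sum_yh^*V(\delta_n)\le(1-s_P)\sum_yh^*V(a_n).$$

Since $\sum_yh^*V(a_n)=D_{KL}(h^*\|h^{(n)})$, this gives (13).

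*The case $1<s_P<2$.* Put $\rho=s_P-1$, so that $\delta_{n+1}=\rho^2a_n+\rho m_n$. By (15) and concavity of $t^\rho$,

$$\sum_xW^*(x|y)\,w_n(x)^{-\rho}\le e^{-\rho m_n(y)}.$$

Using $w_n(x)=\sum_yQ_{b^*}(y|x)e^{\delta_n(y)}$, we obtain

$$\sum_xp\,\frac{w_{n+1}}{w_n^\rho}=\sum_yh^*e^{\delta_{n+1}}\sum_xW^*(x|y)\,w_n(x)^{-\rho}\le\sum_yh^*e^{\rho^2a_n}\le1.$$

The last step uses $\sum_yh^*e^{a_n}=1$ and $\rho^2<1$.

Let $M_n=\sum_xp\log w_n$. By Jensen's inequality, the last display gives $M_{n+1}\le\rho M_n$. Jensen's inequality also gives

$$M_n\ge\sum_yh^*\delta_n=\rho\,D_{KL}(h^*\|h^{(n)}).$$

Finally, $M_0\le\max_y\delta_0(y)=\rho\max_y\log(h^*(y)/h^{(0)}(y))$. These three bounds prove (13).

*The case $s_P\ge2$.* For $s_P=2$ and constant distortion, (4) is the involution $h\mapsto p^2/h$, followed by normalization. Every $h\ne p$ then has period two. For $s_P>2$, Theorem 2(b) applies. ∎

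## Appendix I: Proof of Theorem 6

(a) Clipped RAM is RAM for the divergence whose function $\tilde f$ is the integral, from $1$, of the clipped $g$. Denote its exponents by $\hat G_y$. Where clipping is inactive,

$$s_P\,tg'(t)=s_P-\alpha\,s_Pg(t)\le s_P+|\alpha|\omega.$$

Elsewhere the derivative is zero. By Theorem 1, the iterates converge to a channel $Q_b$, with marginal $h$, that satisfies (6) with $\hat G$ in place of $G$.

If $h=p$, no exponent is clipped, and (6) holds for $G$. Otherwise there are symbols $y_\pm$ with $h(y_+)>p(y_+)$ and $h(y_-)<p(y_-)$. Since $g$ is strictly increasing and $g(1)=0$, we get

$$\log C_b(y_-)<0<\log C_b(y_+).$$

The entries of $\log C_b$ differ by at most $\omega$, so $|\log C_b(y)|<\omega$ for all $y$.

On the support of $h$, this means that clipping is inactive. Outside the support, it gives $\hat G_y(0+)>-\omega$, and hence $\hat G_y(0+)=G_y(0+)$. Thus (6) holds for the original problem. The minimizer is unique because $\tilde f$ is strictly convex.

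(b) The hypothesis allows us to choose $t>0$ with $s_Pt^{-\alpha}>2$ and $|s_Pg(t)|<\omega$. In the family (24), let $\theta^*$ correspond to $h=(\varepsilon t,1-\varepsilon t)$, and set $c=H(\theta^*)$. Then $\theta^*$ is optimal. As $\varepsilon\to0$,

$$s_D\Delta=|c|\to|s_Pg(t)|<\omega,\qquad H'(\theta^*)\to s_Pt^{-\alpha}>2.$$

For small $\varepsilon$, clipping is inactive near $\theta^*$, and the map (24) has derivative less than $-1$ there. ∎
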